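\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\err}{err}

\title{\textbf{A Fast Random Projection that Matches a Uniform One in Total Variation on Nonnegative Least Squares and Other Convex Programs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tall Nonnegative Least Squares (NNLS) problem can be solved approximately by projecting it onto a few random directions. Uniformly random directions admit exact analysis but are slow to apply. Structured directions are fast, but their known guarantees are weaker. We show that one random matrix can have both advantages. For $n$ a power of two, we construct a random $n\times n$ orthogonal matrix $Q$ that is sampled, and applied to a vector, in $O(n\log^3(n/\delta))$ real arithmetic operations. For any closed proper convex functions $f$ and $g$ fixed in advance, the law of the least-norm minimizer of $f(y)+g(Qy)$ is within total variation distance $\delta$ of its law for a uniformly random orthogonal matrix. No smoothness, separability, incoherence or asymptotic regime is assumed. A variant does the same for a Gaussian matrix. In particular, for every NNLS problem with $d$ linearly independent columns and every number of rows $r\ge d$, including $r=d+20$, the fast and the uniform projection return solutions with the same law up to an error of $2\delta$. The proof uses the fact that the Jacobian determinant of a convex optimality condition is a sum of squares of linear combinations of minors of $Q$.
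\end{abstract}

\section{Introduction}

Our starting point is least-squares regression with sign constraints on the unknowns.

\begin{definition}[\textsc{Nonnegative Least Squares}]
For $A\in\R^{n\times d}$ and $b\in\R^n$, the NNLS problem asks for a vector $x_{opt}$ that minimizes $\norm{Ax-b}^2$ over all $x\ge0$.
\end{definition}

When $n\gg d$, one can save time by replacing the $n$ rows with $r$ random combinations of them. Boutsidis and Drineas~\cite{BD} formed these combinations with a randomized Hadamard transform. They proved that the squared residual grows by a factor of at most $1+\epsilon$, with constant probability, once $r/\log r$ exceeds a multiple of $d\log(n)/\epsilon^2$. They asked how small $r$ can be, and reported that values as low as $d+20$ work in practice.

The natural benchmark for this question is the projection onto a uniformly random subspace. It is given by the first $r$ rows $U_{[r]}$ of a \emph{Haar matrix} $U$, that is, a uniformly distributed orthogonal matrix. For unconstrained least squares this projection is minimax optimal~\cite{EW}. For constrained problems it is the setting in which exact formulas are available~\cite{ALMT}. Applying it takes about $nr$ operations per vector. Many fast transforms appear to behave like it in experiments. The existing theory explains this only up to constant or logarithmic factors, or asymptotically for special classes of problems.

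We give a fast transform for which the agreement holds for the entire law of the solution, on each instance and at each finite size. Throughout, $n$ is a power of two and $\delta\in(0,1/2)$. Running times count exact real arithmetic operations, square roots, and draws from standard scalar distributions.

\begin{theorem}\label{thm:nnls}
Let $A\in\R^{n\times d}$ have rank $d$, let $b\in\R^n$, and let $d\le r\le n$. Let $x_U$ be the almost surely unique minimizer of $\norm{U_{[r]}(Ax-b)}$ over $x\ge0$. The output $\tilde x$ of the \textsc{FastHaarNNLS} algorithm of Section~\ref{sec:alg} satisfies
\[
\bigl|\Pr(\tilde x\in\mathcal E)-\Pr(x_U\in\mathcal E)\bigr|\le2\delta
\qquad\text{for every Borel set }\mathcal E\subseteq\R^d .
\]
The algorithm takes time $O(nd\log^3(n/\delta))+T_{NNLS}(r,d)$, where $T_{NNLS}(r,d)$ is the cost of an exact $r\times d$ NNLS solve. The same inequality holds if $x\ge0$ is replaced, in both problems, by membership in any nonempty closed convex set.
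\end{theorem}

This follows from a statement about general convex programs. Let $f,g:\R^n\to(-\infty,\infty]$ be closed proper convex functions. For an $n\times n$ matrix $O$, consider
\begin{equation}\label{eq:program}
\min_{y\in\R^n}\ f(y)+g(Oy).
\end{equation}
If the minimum is finite and attained, put $\Sol(O)=(y,Oy)$, where $y$ is the minimizer. Ties are broken by minimizing a fixed positive definite quadratic form $q$, such as $\norm y^2$. In all other cases put $\Sol(O)=\infty$.

\begin{theorem}\label{thm:main}
There is a random $n\times n$ orthogonal matrix $Q$, whose law depends only on $n$ and $\delta$, with the following properties. It can be sampled, and $Q$ and $Q^T$ can be applied to a vector, in time $O(n\log^3(n/\delta))$. For all $f,g,q$ as above, chosen independently of $Q$, and every Borel set $\mathcal E\subseteq\R^{2n}\cup\{\infty\}$,
\begin{equation}\label{eq:main}
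\Pr\bigl(\Sol(Q)\in\mathcal E\bigr)\ \ge\ (1-\delta)\,\Pr\bigl(\Sol(U)\in\mathcal E\bigr).
\end{equation}
In particular, the two laws are within total variation distance $\delta$.
\end{theorem}

The matrix $Q$ has $O(n\log^3(n/\delta))$ parameters, while a Haar matrix has $n(n-1)/2$. The theorem says that the solution of a single convex program does not reveal the difference. Corollary~\ref{cor:gauss} gives the same conclusion with a Gaussian matrix as the benchmark, and Corollary~\ref{cor:cones} transfers the exact Crofton formula for convex cones to $Q$.

These results concern one program with one vector unknown. They control probabilities, and so they do not bound the mean of an unbounded loss. The constant in the running time is large, and we make no claim about speed in practice.

Section~\ref{sec:background} fixes notation, lists the facts that we use, and reviews earlier work. Section~\ref{sec:alg} contains the algorithm, the proofs, the consequences for the choice of $r$, and the operation count.

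\section{Background and related work}\label{sec:background}

We write $\norm\cdot$ for the Euclidean and spectral norms, $\norm\cdot_F$ for the Frobenius norm, and $\norm\cdot_1$ for the trace norm. The orthogonal group is $\mathrm O(m)$, and $U,U',U''$ denote independent Haar matrices whose size is clear from the context. The matrix $H_m\in\mathrm O(m)$ is the Hadamard--Walsh matrix, with entries $\pm m^{-1/2}$. A \emph{frame} is a matrix with two orthonormal columns.

For an $m\times m$ matrix $Z$, let $\Lambda(Z)$ be the $2^m\times2^m$ matrix of its minors. For $I,J\subseteq\{1,\dots,m\}$, the entry $\Lambda(Z)_{IJ}$ is $\det Z_{I,J}$ if $|I|=|J|$ and is zero otherwise. The empty minor equals one. A vector in $\R^{2^m}$ has \emph{degree} $k$ if it is supported on the sets of size $k$. The definition and the Cauchy--Binet formula give
\begin{equation}\label{eq:minors}
\Lambda(ZZ')=\Lambda(Z)\Lambda(Z'),\quad
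\Lambda(Z\oplus Z')=\Lambda(Z)\otimes\Lambda(Z'),\quad
\det(\mathrm I+Z^TZ)=\norm{\Lambda(Z)}_F^2 .
\end{equation}
If $Z$ is orthogonal, so is $\Lambda(Z)$. Hence each ordered orthonormal basis of $\R^m$ induces an orthonormal basis of $\R^{2^m}$, indexed by its subsets.

We use three published facts.

\paragraph{The spectral gap of Kac's walk.} A \emph{Kac rotation} $K_1$ rotates a uniformly chosen pair of coordinates of $\R^m$ through a uniform angle. The operator that sends $h$ to $O\mapsto\E h(K_1O)$ is positive semidefinite on $L^2(\mathrm{SO}(m))$, and its spectral gap is $\frac{m+2}{2m(m-1)}\ge\frac1{2m}$~\cite{Mas,CCL}. Let $K=D_0K_T\cdots K_1$, where the $K_i$ are independent Kac rotations and $D_0=\mathrm{diag}(\pm1,1,\dots,1)$ has a random sign. Averaging over $D_0$ equalizes the means of $h$ on the two components of $\mathrm O(m)$. Applying the gap on each component gives, for bounded Borel vector-valued $h$,
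\begin{equation}\label{eq:gap}
\E_U\norm{\E_Kh(KU)-\E h(U')}^2\le e^{-T/m}\,\E\norm{h(U)}^2 .
\end{equation}

\paragraph{The matrix beta law.} Let $m\ge6$ be even. The Gram matrix $\Gamma$ of the top half of a uniformly random $m\times2$ frame has density
\[
p_m(\Gamma)=c_m\det\bigl(4\Gamma(\mathrm I-\Gamma)\bigr)^{(m-6)/4},\qquad 0\prec\Gamma\prec\mathrm I,
\]
with respect to $d\Gamma_{11}\,d\Gamma_{12}\,d\Gamma_{22}$~\cite[Section 3.3]{Mui}. The determinant is at most one, and the domain has volume at most one, so $c_m\ge1$. If $\norm{\Gamma-\mathrm I/2}\le t\le1/4$, the determinant is at least $(1-4t^2)^2\ge e^{-16t^2}$. These matrices fill a volume of at least $t^3$, so the choice $t=1/(4\sqrt m)$ gives $c_m\le83m^{3/2}$. Thus
\begin{equation}\label{eq:beta}
p_m\le83m^{3/2}\ \text{ everywhere},\qquad
p_m(\Gamma)\ge e^{-4mt^2}\ \text{ if }\norm{\Gamma-\mathrm I/2}\le t\le1/4 .
\end{equation}

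\paragraph{The Powers--St\o rmer inequality.} Positive semidefinite matrices satisfy $\norm{\rho^{1/2}-\sigma^{1/2}}_F^2\le\norm{\rho-\sigma}_1$~\cite{PSt}.

\subsection{Random projections for least-squares problems}

The randomized Hadamard transform of Ailon and Chazelle~\cite{AC} was applied to unconstrained regression in~\cite{Sar,DMMS} and to NNLS in~\cite{BD}. With one round of this transform, some inputs need order $d\log d$ sampled rows just to keep their rank~\cite{Tro}. With two rounds, $O(d/\epsilon^2)$ rows give a subspace embedding~\cite{Yan}. Sparse embeddings reach $(1+\theta)d$ rows for fixed $\theta>0$~\cite{CDDR}.

For convex constraints, Pilanci and Wainwright~\cite{PW} bound the required number of rows through the Gaussian width of a tangent cone. Width bounds for fast embeddings of general sets are studied in~\cite{ORS,SX}. All of these are sufficient conditions that leave constant or logarithmic factors open. Epperly and Webber~\cite{EW} give a sharp analysis of the Haar projection for unconstrained problems, and compare other projections with the theory in experiments.

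\subsection{Comparisons with Haar and Gaussian matrices}

Oymak and Tropp~\cite{OT} prove, to leading order, that dense matrices with independent entries have the Gaussian embedding threshold for general sets. For structured matrices, asymptotic results are known for unconstrained sketching~\cite{DL}, for regularized regression with generic signals~\cite{DSL}, and for first-order methods~\cite{GJKP}.

Kac's walk gives fast dimension reduction~\cite{JPSSS}, and it takes one fixed vector close to uniform in total variation in $O(n\log n)$ steps~\cite{PS}. That result does not cover~\eqref{eq:program}, whose minimizer depends on the whole matrix. Lu~\cite{Lu} simulates products with a Haar matrix exactly, at a cost per product that grows with the number of products. We know of no earlier near-linear time matrix with a total variation guarantee for all programs of the form~\eqref{eq:program}.

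Several ideas in our proof are borrowed. The change of variables in Section~\ref{sec:convex} is the one behind the Kac--Rice formula~\cite{AW}. Lemma~\ref{lem:orth} is the minor-orthogonality used by Marcus, Spielman and Srivastava~\cite{MSS}. Definition~\ref{def:test} is modelled on the diamond distance between quantum channels~\cite{Wat}. Lemma~\ref{lem:double} is a matrix-valued version of the passage from total variation to separation by doubling a random walk~\cite{AD}.

\section{A Fast Substitute for the Haar Projection}\label{sec:alg}

\subsection{The \textsc{FastHaarNNLS} algorithm}

Set
\[
L=\lceil4\ln(48n^2/\delta)\rceil,\qquad \ell=256L^2 .
\]
These values stay fixed throughout the recursion below, and all random choices are independent. The procedure \textsc{Mix} roughly balances the two halves of the coordinates, mixes each half recursively, and finishes with a short Kac walk.

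\begin{framed}
\noindent\textbf{Procedure} \textsc{Mix}$(m)$, for a power of two $m\le n$.

\noindent\textbf{Output:} a matrix in $\mathrm O(m)$, stored as a product.
\begin{enumerate}
\item If $m<16\ell$, return a Haar matrix.
\item Let $R=V\Pi H_mD$. Here $D$ is a diagonal matrix of random signs and $\Pi$ is a uniform signed permutation matrix. The matrix $V$ acts as an $\ell\times\ell$ Haar matrix on a fixed set $J_0$ that contains $\ell/2$ coordinates from each half, and as the identity elsewhere.
\item Draw $Z'$ and $Z''$ from \textsc{Mix}$(m/2)$.
\item Let $K=D_0K_T\cdots K_1$ as in~\eqref{eq:gap}, with $T=5\ell m$.
\item Return $K(Z'\oplus Z'')R$.
\end{enumerate}
\end{framed}

\begin{framed}
\noindent\textbf{Algorithm} \textsc{FastHaarNNLS}.

\noindent\textbf{Inputs:} $A$, $b$, $r$, $\delta$. \quad\textbf{Output:} a vector $\tilde x\ge0$.
\begin{enumerate}
\item Draw $Z_1$ and $Z_2$ from \textsc{Mix}$(n)$, and let $Q=Z_2^TZ_1$.
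\item Compute $QA$ and $Qb$, and keep their first $r$ rows.
\item Return any minimizer $\tilde x$ of $\norm{Q_{[r]}(Ax-b)}$ over $x\ge0$.
\end{enumerate}
\end{framed}

If $n<16\ell$, then $Q$ is exactly Haar. In the proof of~\eqref{eq:main} we therefore assume $n\ge16\ell$.

\subsection{The proofs of Theorems~\ref{thm:nnls} and~\ref{thm:main}}

At a given point $y$, the optimality condition of a smooth program~\eqref{eq:program} involves the images under $O$ of only two vectors, $y$ and $\nabla f(y)$. Its Jacobian determinant is a positive semidefinite quadratic form in the minors of $O$. We first show that \textsc{Mix} matches a Haar matrix, with small additive error, on bounded functions of this kind. We then convert the additive error into a one-sided relative error, which can be integrated over $y$.

\subsubsection{A class of test functions}

\begin{definition}\label{def:test}
A \emph{test} on $\mathrm O(m)$ is a function
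\[
F(O)=\ip{\Lambda(O)\omega,\ M(OX)\,\Lambda(O)\omega}.
\]
Here $X\in\R^{m\times2}$, and $\omega$ is a unit vector in $\R^{2^m}\otimes\R^a$ for some $a\ge1$. The matrix $\Lambda(O)$ acts on the first factor. The map $M$ is Borel, with symmetric values satisfying $0\preceq M\preceq\mathrm I$. For a random $Z\in\mathrm O(m)$, let
\[
\err(Z)=\sup_{F\text{ a test}}|\E F(Z)-\E F(U)| .
\]
\end{definition}

Tests take values in $[0,1]$. Every $X$ is a frame times a $2\times2$ matrix, so we may assume that $X$ is a frame. By~\eqref{eq:minors}, if $F$ is a test and $P,P'$ are fixed orthogonal matrices, then $O\mapsto F(POP')$ is a test. The maps $O\mapsto F(O\oplus P)$ and $O\mapsto F(P\oplus O)$ are also tests, because the tensor factor that belongs to $P$ can be absorbed into $\R^a$. This is the reason for allowing the factor $\R^a$.

\begin{lemma}\label{lem:orth}
Let $O\in\mathrm O(m)$ be Haar, or let $O=P\Pi P'$ with $P,P'$ fixed orthogonal matrices and $\Pi$ a uniform signed permutation. Then $\E[\Lambda(O)_{IJ}\Lambda(O)_{I'J'}]$ equals $\binom m{|I|}^{-1}$ if $I=I'$, $J=J'$ and $|I|=|J|$. Otherwise it is zero.
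\end{lemma}

\begin{proof}
First take $O=U$ or $O=\Pi$. Negating a row in $I\triangle I'$, or a column in $J\triangle J'$, preserves the law of $O$ and negates the product. The remaining values follow from permutation invariance and the fact that the rows of $\Lambda(O)$ are unit vectors. So the entries of $\Lambda(O)$ are orthogonal in $L^2$, with a common norm within the block of each degree. Multiplying these blocks by fixed orthogonal matrices preserves this property.
\end{proof}

\subsubsection{One level of the recursion}

In the next two lemmas, $16\ell\le m\le n$ and $R$ is the matrix from step 2 of \textsc{Mix}. Given a frame $X$, write $\Gamma(O)$ for the Gram matrix of the top half of $OX$.

\begin{lemma}\label{lem:gram}
For each frame $X$ there is an event $\mathcal G$ with $\Pr(\mathcal G)\ge1-7me^{-L}$ such that every Borel function $\psi\ge0$ satisfies
\[
\E\bigl[\mathbf 1_{\mathcal G}\,\psi(\Gamma(R))\bigr]\le m^3e^{4\ell}\,\E\psi(\Gamma(U)).
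\]
\end{lemma}

\begin{proof}
Let $Y=\Pi H_mDX$ and fix a unit vector $z\in\R^2$. By Hoeffding's inequality, all squared entries of $H_mDXz$ are at most $2L/m$, except with probability $2me^{-L}$. Condition on such a $D$, and let $J$ be a fixed set of $s\ge\ell$ coordinates. Chernoff's bound, which also holds for sampling without replacement~\cite{Hoe}, gives
\[
\Pr\Bigl(\bigl|\tfrac ms\norm{Y_Jz}^2-1\bigr|>t\Bigr)\le2e^{-t^2s/(6L)}=2e^{-L}
\qquad\text{for }t=L\sqrt{6/s}\le1 .
\]
Apply this to $z=e_1,\ e_2,\ (e_1+e_2)/\sqrt2$, with $J$ equal to $J_0$ and to the top half. Let $\mathcal G$ be the event that all six estimates hold. It fails with probability at most $(6m+12)e^{-L}\le7me^{-L}$, and it does not depend on $V$.

On $\mathcal G$, the matrix $\frac msY_J^TY_J-\mathrm I$ has diagonal entries at most $t$ and off-diagonal entries at most $2t$ in absolute value. Its norm is thus at most $3t\le\frac12\sqrt{\ell/s}$. In particular, $C=Y_{J_0}^TY_{J_0}$ satisfies $\frac\ell{2m}\mathrm I\preceq C\preceq\frac{3\ell}{2m}\mathrm I$. Multiplication by $V$ changes the Gram matrix of the top half by a difference of two matrices that lie between $0$ and $C$. Since $m\ge16\ell$,
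\begin{equation}\label{eq:ball}
\norm{\Gamma(R)-\mathrm I/2}\le\frac14\sqrt{\frac{2\ell}m}+\frac{3\ell}{2m}\le\sqrt{\frac\ell m}\le\frac14 .
\end{equation}

Given $Y$, we have $\Gamma(R)=\Gamma_0+C^{1/2}\Gamma_1C^{1/2}$, where $\Gamma_0$ is fixed and $\Gamma_1$ has density $p_\ell$. This affine map of $\Gamma_1$ has Jacobian $(\det C)^{3/2}$. So on $\mathcal G$, the conditional density of $\Gamma(R)$ is at most $83\ell^{3/2}(2m/\ell)^3\le m^3$. It is supported on the set~\eqref{eq:ball}, where $p_m\ge e^{-4\ell}$ by~\eqref{eq:beta}.
\end{proof}

Once both halves have been mixed perfectly, a test retains only a few statistics of $R$. This gives a comparison with the Haar law whose constant is $e^{O(\ell)}$, although $\Lambda(R)$ has $2^m$ rows.

\begin{lemma}\label{lem:warm}
Let $W=U'\oplus U''$, with blocks of size $m/2$. Every test $F$ satisfies
\[
\E F(WR)\le4m^9e^{L+4\ell}\,\E F(U)+11me^{-L}.
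\]
\end{lemma}

\begin{proof}
Let $F$ be given by $(X,\omega,M)$, with $X$ a frame. Then $\bar F(O)=\E_WF(WO)$ is the test in which $M$ is replaced by
\[
\bar M(Y)=\E_W\bigl[\Lambda(W)^TM(WY)\Lambda(W)\bigr].
\]
Let $S$ be Haar in the group of orthogonal matrices that fix $X$. The function $O\mapsto\E_S\bar F(OS)$ depends only on $OX$, and is unchanged when an orthogonal map is applied to either half of $OX$. The two halves have Gram matrices $\Gamma(O)$ and $\mathrm I-\Gamma(O)$. Hence this function equals $\psi(\Gamma(O))$ for some Borel $\psi\ge0$, and $\E\psi(\Gamma(U))=\E F(U)$.

\emph{Step 1: comparing $\bar F$ with $\psi$.} Fix $R$, and put $Y=RX$ and $h=m/2$. Choose an orthonormal basis of $\R^m$ that consists, in this order, of the two columns of $Y$, two further vectors, a set $\mathcal B_1$ of $h-2$ vectors supported on the top half, and a set $\mathcal B_2$ of $h-2$ vectors supported on the bottom half. This is possible because orthogonality to $Y$ imposes at most two conditions in each half.

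Let $I,J$ range over subsets of the last $m-2$ basis vectors. In the induced basis, $\Lambda(R)\omega$ splits into blocks $\omega_I\in\R^4\otimes\R^a$, where the factor $\R^4$ belongs to the columns of $Y$. The matrix $\bar M(Y)$ splits into corresponding blocks $M_{IJ}$.

If $W_0\in\mathrm O(h)\times\mathrm O(h)$ fixes $Y$, then $\Lambda(W_0)$ commutes with $\bar M(Y)$. Sign changes in $\mathcal B_1\cup\mathcal B_2$ show that $M_{IJ}=0$ unless $I$ and $J$ agree on $\mathcal B_1\cup\mathcal B_2$. This divides the indices into classes of four. Since $\bar M(Y)\succeq0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:diag}
\bar F(R)\le4\sum_I\ip{\omega_I,M_{II}\omega_I}.
\end{equation}
Permuting $\mathcal B_1$ or $\mathcal B_2$ leaves $M_{II}$ unchanged. Write $k_i=|I\cap\mathcal B_i|$. The matrix $RSR^T$ fixes $Y$ and is Haar on its orthogonal complement, so Lemma~\ref{lem:orth} yields
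\begin{equation}\label{eq:avg}
\psi(\Gamma(R))=\sum_I\binom{m-2}{|I|}^{-1}\sum_{|J|=|I|}\ip{\omega_I,M_{JJ}\omega_I}
\ge\sum_Iw_I\ip{\omega_I,M_{II}\omega_I},
\end{equation}
where $w_I=\binom{h-2}{k_1}\binom{h-2}{k_2}\big/\binom{m-2}{|I|}$. Call $I$ \emph{light} if $w_I<m^{-6}e^{-L}$. By~\eqref{eq:diag}, \eqref{eq:avg} and $M_{II}\preceq\mathrm I$,
\begin{equation}\label{eq:light}
\bar F(R)\le4m^6e^L\,\psi(\Gamma(R))+4\sum_{I\text{ light}}\norm{\omega_I}^2 .
\end{equation}

\emph{Step 2: the light sets have little mass.} Let $\pi(j_1,j_2)=\binom h{j_1}\binom h{j_2}\big/\binom m{j_1+j_2}$, and suppose that $k_i\le j_i\le k_i+2$. Then
\[
\binom h{j_i}\le m^2\binom{h-2}{k_i},\qquad
\binom{m-2}{|I|}\le\binom m{k_1+k_2+2}\le m^2\binom m{j_1+j_2}.
\]
Hence $w_I\ge m^{-6}\pi(j_1,j_2)$. If $I$ is light, all such pairs have $\pi(j_1,j_2)<e^{-L}$.

In any orthonormal basis of $\R^m$, the squared coefficients of $\Lambda(R)\omega$, summed over $\R^a$, form a probability distribution on subsets of that basis. The span of our first four basis vectors has another orthonormal basis, with two vectors in each half. By~\eqref{eq:minors}, switching to it does not change the distribution of $(k_1,k_2)$. After the switch, a subset has $j_i$ elements in half $i$, where $k_i\le j_i\le k_i+2$. Again by~\eqref{eq:minors}, the distribution of $(j_1,j_2)$ is unchanged by a change of basis within each half.

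Therefore the last sum in~\eqref{eq:light} is at most the probability $\beta(R)$, computed in the standard basis, that $\pi(j_1,j_2)<e^{-L}$. Now average over $R$. By Lemma~\ref{lem:orth}, applied to $\Pi$, all subsets of a given size become equally likely. Given $j_1+j_2$, the pair $(j_1,j_2)$ then has probability $\pi(j_1,j_2)$, and it takes at most $m$ values. Thus $\E\beta(R)\le me^{-L}$.

To finish, use~\eqref{eq:light} and Lemma~\ref{lem:gram} on the event $\mathcal G$, and use $\bar F\le1$ on its complement.
\end{proof}

\begin{lemma}\label{lem:mix}
If $Z$ is drawn from \textsc{Mix}$(n)$, then $\err(Z)\le4n^{3/2}e^{-L/2}$.
\end{lemma}

\begin{proof}
Let $16\ell\le m\le n$, and let $F$ be a test on $\mathrm O(m)$. Define
\begin{align*}
h(O)&=\Lambda(O)^TM(OX)\Lambda(O)\omega,\qquad h_0(O)=\E_Kh(KO)-\E h(U),\\
M_0(Y)&=\E_K\bigl[\Lambda(K)^TM(KY)\Lambda(K)\bigr]-\E_U\bigl[\Lambda(U)^TM(UY)\Lambda(U)\bigr].
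\end{align*}
By the invariance of Haar measure, $h_0(O)=\Lambda(O)^TM_0(OX)\Lambda(O)\omega$. Also $-\mathrm I\preceq M_0\preceq\mathrm I$. It follows that $\norm{h_0(O)}^2$ is itself a test, with matrix $M_0^2$. Since $\norm h\le1$, its Haar mean is at most $e^{-5\ell}$ by~\eqref{eq:gap}. We have $\E_KF(KO)-\E F(U)=\ip{\omega,h_0(O)}$, so Lemma~\ref{lem:warm} gives
\[
|\E F(KWR)-\E F(U)|^2\le\E\norm{h_0(WR)}^2\le4m^9e^{L-\ell}+11me^{-L}\le12ne^{-L}.
\]
The last step uses $m\le e^L$ and $\ell=256L^2$.

Let $\eta_m$ be the value of $\err$ for \textsc{Mix}$(m)$. Replace the two Haar blocks of $W$ by $Z'$ and $Z''$, one at a time. With all other matrices fixed, $F$ is a test as a function of the block being replaced. Hence $\eta_m\le2\eta_{m/2}+\sqrt{12n}\,e^{-L/2}$. The leaves of the recursion have error zero, and there are fewer than $n$ internal nodes.
\end{proof}

\subsubsection{From additive to relative error}

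\begin{lemma}\label{lem:double}
Let $Z_1,Z_2\in\mathrm O(n)$ be independent, with $\err(Z_i)\le\eta$. Let $X\in\R^{n\times2}$, let $\omega\in\R^{2^n}$ have degree $k$, and let $\omega':\R^{n\times2}\to\R^{2^n}$ be any Borel map. Then $\phi(O)=\ip{\omega'(OX),\Lambda(O)\omega}^2$ satisfies
\[
\E\phi(Z_2^TZ_1)\ge(1-24n\sqrt\eta)\,\E\phi(U).
\]
\end{lemma}

\begin{proof}
We may assume that $24n\sqrt\eta<1$, that $\omega'$ takes values of degree $k$, and that $X$ is a frame. Multiplying $Z_1$ on the right by a fixed orthogonal matrix does not change $\err(Z_1)$, so we may take $X=[e_1,e_2]$.

\emph{Step 1: conditioning on the image of $X$.} Let $du$ be the uniform probability measure on frames. Choose $T_u\in\mathrm O(n)$, Borel in $u$, with $T_uX=u$. Each $O\in\mathrm O(n)$ factors uniquely as
\begin{equation}\label{eq:factor}
O=T_u(\mathrm I_2\oplus s),\qquad u=OX,\quad s\in\mathrm O(n-2).
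\end{equation}
For $O=U$, the variables $u$ and $s$ are independent and uniform. For $O=Z_1$, let $p(u)$ be the density of the absolutely continuous part of the law of $u$, and let $\nu_u$ be the conditional law of $s$. Since $\phi\ge0$, we can discard the singular part. Substituting $u=Z_2v$, we obtain
\begin{equation}\label{eq:outer}
\E\phi(Z_2^TZ_1)\ge\int\E_{Z_2}\Bigl[p(Z_2v)\int\phi\bigl(Z_2^TT_{Z_2v}(\mathrm I_2\oplus s)\bigr)\,\nu_{Z_2v}(ds)\Bigr]dv .
\end{equation}

Fix $v$, and put $\phi_v(s)=\phi(T_v(\mathrm I_2\oplus s))$. Factor $Z_2T_v=T_u(\mathrm I_2\oplus s')$, where $u=Z_2v$. Define $p'$ and $\nu'_u$ for $Z_2T_v$ in the same way as $p$ and $\nu_u$. Since $Z_2^TT_u=T_v(\mathrm I_2\oplus s'^T)$, the integrand of~\eqref{eq:outer} at $v$ is at least
\[
\mathcal J=\int p(u)p'(u)\iint\phi_v(s'^Ts)\,\nu_u(ds)\,\nu'_u(ds')\,du .
\]
On the other hand, $\E\phi(U)$ is the integral over $v$ of the Haar mean of $\phi_v$. It suffices to compare $\mathcal J$ with this mean.

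\emph{Step 2: a normal form.} We have $\Lambda(\mathrm I_2\oplus s)=\mathrm I_4\otimes\Lambda(s)$. So $\phi_v(s)$ is the square of $\tr(\Lambda(s)C)$, where $C$ is a sum of four matrices of rank at most one. They lie in the diagonal blocks of degrees $k$, $k-1$, $k-1$ and $k-2$. Taking a singular value decomposition of each block, we get
\[
\phi_v(s)=\Bigl(\sum_ic_i\sqrt{N_i}\,\ip{\alpha_i',\Lambda(s)\alpha_i}\Bigr)^2,
\]
with at most four terms. The $\alpha_i$ are orthonormal, and so are the $\alpha'_i$. The vectors $\alpha_i$ and $\alpha'_i$ have a common degree $k_i\in\{k-2,k-1,k\}$, and $N_i=\binom{n-2}{k_i}$. By Lemma~\ref{lem:orth}, the Haar mean of $\phi_v$ is $\sum c_i^2$. If it is zero there is nothing to prove. Otherwise we normalize it to one.

In $\bigoplus_i\R^{N_i}$, define
\[
\xi(s)=\bigoplus_i\Lambda(s)\alpha_i,\quad
\xi'(s)=\bigoplus_i\Lambda(s)\alpha_i',\quad
\Xi=\bigoplus_ic_i\sqrt{N_i}\,\mathrm I,\quad
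\sigma=\bigoplus_iN_i^{-1}\mathrm I .
\]
Then $\phi_v(s'^Ts)=(\xi'(s')^T\,\Xi\,\xi(s))^2$. By Lemma~\ref{lem:orth}, both $\xi\xi^T$ and $\xi'\xi'^T$ have Haar mean $\sigma$. Put $\rho(u)=p(u)\int\xi\xi^Td\nu_u$ and $\rho'(u)=p'(u)\int\xi'\xi'^Td\nu'_u$. Then
\[
\mathcal J=\int\tr(\rho'\,\Xi\,\rho\,\Xi)\,du=\int\norm{\rho'^{1/2}\,\Xi\,\rho^{1/2}}_F^2du .
\]

\emph{Step 3: $\rho$ and $\rho'$ are close to $\sigma$.} Let $P(u)$ be Borel with $0\preceq P(u)\preceq\mathrm I$. In the coordinates~\eqref{eq:factor}, the function $O\mapsto\frac14\xi(s)^TP(u)\xi(s)$ is a test. Indeed, $\xi(s)$ is a subvector of the image under $\Lambda(T_u)^T\Lambda(O)$ of $\sum_ie_\emptyset\otimes\alpha_i\otimes e_i$, and the latter has squared norm at most four.

Take $P(u)$ to be the projector onto the positive eigenspace of $\rho(u)-\sigma$, and then onto the negative eigenspace. In both cases set $P=0$ on a null set that carries the singular part of the law of $Z_1X$. This gives $\int\norm{\rho-\sigma}_1du\le8\eta$. By the Powers--St\o rmer inequality,
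\[
\int\norm{\rho^{1/2}-\sigma^{1/2}}_F^2\,du\le8\eta .
\]
The same bound holds for $\rho'$, because $\err(Z_2T_v)\le\eta$.

Finally, let $\Theta=\sigma^{1/2}\,\Xi\,\sigma^{1/2}$, so that $\norm\Theta_F=1$. The degrees $k_i$ differ by at most two, so $\norm\Theta\norm\Xi\le\max_{i,j}\sqrt{N_i/N_j}\le n$. Also $\tr\sigma\le4$ and $\int\tr\rho\,du\le4$. We apply the Cauchy--Schwarz inequality, and then replace $\rho'^{1/2}$ and $\rho^{1/2}$ in turn by $\sigma^{1/2}$:
\[
\sqrt{\mathcal J}\ge\int\tr\bigl(\Theta\,\rho'^{1/2}\,\Xi\,\rho^{1/2}\bigr)du
\ge\tr(\Theta^2)-2\cdot n\cdot2\sqrt{8\eta}\ge1-12n\sqrt\eta .
\]
Squaring proves the lemma.
\end{proof}

With $\eta$ from Lemma~\ref{lem:mix}, we have $24n\sqrt\eta\le48n^2e^{-L/4}\le\delta$. So the matrix $Q$ of the algorithm satisfies
\begin{equation}\label{eq:dom}
\E\phi(Q)\ge(1-\delta)\,\E\phi(U)\qquad\text{for every $\phi$ as in Lemma~\ref{lem:double}.}
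\end{equation}

\subsubsection{The proof of Theorem~\ref{thm:main}}\label{sec:convex}

The running time is established in Section~\ref{sec:time}. For~\eqref{eq:main}, recall that an inequality $\mu\ge(1-\delta)\mu'$ between Borel probability measures on a metric space can be checked on bounded continuous nonnegative functions. It is therefore preserved by weak limits. It is also preserved by Borel images.

\emph{Step 1: smooth programs.} Assume that $f$ and $g$ are finite and $C^2$, and that $f$ is strongly convex. For each $O\in\mathrm O(n)$, the gradient
\[
\Phi_O(y)=\nabla f(y)+O^T\nabla g(Oy)
\]
is a $C^1$ diffeomorphism of $\R^n$, and the minimizer is $\Phi_O^{-1}(0)$. Let $\chi\ge0$ be bounded and continuous on $\R^{2n}$, and let $\kappa_t$ be the density of $N(0,t\mathrm I)$. Define
\[
\mathcal I_t(O)=\int_{\R^n}\chi(y,Oy)\,\kappa_t(\Phi_O(y))\,\det\bigl(\nabla^2f(y)+O^T\nabla^2g(Oy)O\bigr)\,dy .
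\]
The substitution $z=\Phi_O(y)$ shows that $0\le\mathcal I_t(O)\le\sup\chi$, and that $\mathcal I_t(O)\to\chi(\Sol(O))$ as $t\to0$.

Fix $y$, and put $X=[y,\nabla f(y)]$. Since $\kappa_t$ is radial,
\[
\kappa_t(\Phi_O(y))=\kappa_t\bigl(O\nabla f(y)+\nabla g(Oy)\bigr).
\]
So the first two factors of the integrand are nonnegative functions of $OX$. Let $C_f=\nabla^2f(y)\succ0$, which is fixed, and $C_g=\nabla^2g(Oy)\succeq0$, which is a function of $OX$. By~\eqref{eq:minors},
\[
\det(C_f+O^TC_gO)=\det C_f\sum_{|I|=|J|}\ip{\Lambda(C_g^{1/2})e_I,\ \Lambda(O)\,\Lambda(C_f^{-1/2})e_J}^2 .
\]
Thus, for each $y$, the integrand is a finite sum of functions to which~\eqref{eq:dom} applies. Tonelli's theorem gives $\E\mathcal I_t(Q)\ge(1-\delta)\E\mathcal I_t(U)$. Letting $t\to0$ proves~\eqref{eq:main} in this case.

\emph{Step 2: removing smoothness.} A closed proper convex $f$ is the supremum of a sequence of affine functions $a_1,a_2,\dots$. The functions
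\[
f_j=\frac1j\ln\Bigl(\frac1j\sum_{i\le j}e^{ja_i}\Bigr)
\]
are smooth and convex, and $\max_{i\le j}a_i-(\ln j)/j\le f_j\le f$. Define $g_j$ in the same way. Fix $\lambda>0$ and $O$, and set
\[
\Psi_j(y)=f_j(y)+\lambda q(y)+g_j(Oy),\qquad\Psi(y)=f(y)+\lambda q(y)+g(Oy).
\]
Then $\Psi_j\le\Psi$, and the $\Psi_j$ have a common coercive lower bound. Moreover $\liminf\Psi_j(z_j)\ge\Psi(z)$ whenever $z_j\to z$, also along subsequences.

Let $y_j$ minimize $\Psi_j$. If $\Psi\not\equiv\infty$, these three properties show that $(y_j,\Psi_j(y_j))$ converges to the unique minimizer of $\Psi$ and its value. If $\Psi\equiv\infty$, they show that $\Psi_j(y_j)\to\infty$. In both cases $(y_j,Oy_j,\Psi_j(y_j))$ converges in the one-point compactification of $\R^{2n+1}$. This triple is a fixed function of $(y_j,Oy_j)$, so Step 1 applies to its law. Passing to the limit and dropping the last coordinate proves~\eqref{eq:main} for the pair $(f+\lambda q,\,g)$.

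\emph{Step 3: removing strong convexity.} Let $\lambda\to0$. If the objective in~\eqref{eq:program} is identically $\infty$, the solution is $\infty$ for every $\lambda$. Otherwise let $y_\lambda$ minimize $\Psi$. By lower semicontinuity, each finite limit point of $y_\lambda$ minimizes~\eqref{eq:program}. Also $q(y_\lambda)\le q(y)$ for every minimizer $y$ of~\eqref{eq:program}. Hence $y_\lambda$ tends to the minimizer selected by $q$ if a minimizer exists, and to infinity otherwise. So the regularized solutions converge to $\Sol(O)$ for every $O$, and~\eqref{eq:main} follows. \qed

\subsubsection{The proof of Theorem~\ref{thm:nnls}}

We first control the event that $Q_{[r]}A$ loses rank.

\begin{corollary}\label{cor:cones}
Fix $r\le n$.
\begin{enumerate}
\item[(i)] For closed convex sets $\mathcal C,\mathcal C'\subseteq\R^n$, the probabilities of $Q\mathcal C\cap\mathcal C'\ne\emptyset$ and of $U\mathcal C\cap\mathcal C'\ne\emptyset$ differ by at most $\delta$.
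\item[(ii)] For a subspace $\mathcal L$ of dimension at most $r$, we have $\Pr(\mathcal L\cap\ker Q_{[r]}\ne\{0\})\le\delta$.
\item[(iii)] For a closed convex cone $\mathcal K$, the probabilities of $\mathcal K\cap\ker Q_{[r]}\ne\{0\}$ and of $\mathcal K\cap\ker U_{[r]}\ne\{0\}$ differ by at most $2\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) We may assume that both sets are nonempty. Let $f$ and $g$ be zero on $\mathcal C$ and $\mathcal C'$ respectively, and infinite elsewhere. Then $O\mathcal C$ meets $\mathcal C'$ exactly when $\Sol(O)\ne\infty$.

(ii) Let $\mathcal C'$ be the set of vectors whose first $r$ coordinates vanish, and let $\mathcal C_c=\{y\in\mathcal L:\ip{c,y}=1\}$. For fixed $c$, the set $U\mathcal C_c$ almost surely misses $\mathcal C'$. By (i), $Q\mathcal C_c$ meets $\mathcal C'$ with probability at most $\delta$. But if $\mathcal L\cap\ker Q_{[r]}\ne\{0\}$, it meets $\mathcal C'$ for almost every $c$. Average over a Gaussian vector $c$.

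(iii) Let $\mathcal L=\mathcal K\cap(-\mathcal K)$. If $\dim\mathcal L>r$, both probabilities equal one. Otherwise take $c$ in the relative interior of the dual cone, so that $\ip{c,y}>0$ on $\mathcal K\setminus\mathcal L$. A subspace meets $\mathcal K\setminus\{0\}$ exactly when it meets $\mathcal L\setminus\{0\}$ or $\{y\in\mathcal K:\ip{c,y}=1\}$. Apply (ii) to the first set and (i) to the second.
\end{proof}

Now let $\mathcal C\subseteq\R^d$ be the constraint set of Theorem~\ref{thm:nnls}. Since $A$ is injective, $A\mathcal C-b$ is closed and convex. Let $f$ be zero on this set and infinite elsewhere, and let $g(z)=z_1^2+\dots+z_r^2$. Whenever $O_{[r]}A$ has rank $d$, the projected problem has a unique solution. That solution is $A^+(y+b)$, where $y$ is the first component of $\Sol(O)$.

The rank condition holds almost surely for $U$. By Corollary~\ref{cor:cones}(ii), it holds with probability at least $1-\delta$ for $Q$. Theorem~\ref{thm:main} therefore gives
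\[
\Pr(\tilde x\in\mathcal E)\ge(1-\delta)\Pr(x_U\in\mathcal E)-\delta\ge\Pr(x_U\in\mathcal E)-2\delta .
\]
Applying this also to the complement of $\mathcal E$ completes the proof. \qed

\subsubsection{A Gaussian version}

Let $B$ be the $n\times n$ bidiagonal matrix with independent chi-distributed entries, with $n,\dots,1$ degrees of freedom on the diagonal and $n-1,\dots,1$ on the superdiagonal. Householder bidiagonalization shows that $U'BU$ has the law of a matrix $G$ with independent $N(0,1)$ entries~\cite{DE}. Put $\hat G=Q'BQ$, where $Q'$ is a copy of $Q$ and the three factors are independent. This matrix is also sampled and applied in time $O(n\log^3(n/\delta))$.

\begin{corollary}\label{cor:gauss}
For $f,g,q,\mathcal E$ as in Theorem~\ref{thm:main},
\[
\Pr(\Sol(\hat G)\in\mathcal E)\ge(1-2\delta)\Pr(\Sol(G)\in\mathcal E).
\]
Theorem~\ref{thm:nnls} holds with $\hat G$, $G$ and $4\delta$ in place of $Q$, $U$ and $2\delta$.
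\end{corollary}

\begin{proof}
The matrix $B$ is almost surely invertible. Condition on $U'$ and $B$, and apply Theorem~\ref{thm:main} to $f$ and $z\mapsto g(U'Bz)$. This replaces $U$ by $Q$. Next condition on $B$ and $Q$, and rewrite $f$ and $q$ in the variable $z=BQy$. A second application replaces $U'$ by $Q'$. The total factor is $(1-\delta)^2\ge1-2\delta$. The proofs of Corollary~\ref{cor:cones}(i)--(ii) and Theorem~\ref{thm:nnls} now apply with $2\delta$ in place of $\delta$.
\end{proof}

Rectangular Gaussian matrices are included. One lets $f$ force the unused variables to zero, and lets $g$ ignore the unused rows.

\subsection{How small can $r$ be?}

In this subsection $A$ has rank $d$. In Theorem~\ref{thm:nnls}, take $\mathcal E$ to be the set of $(1+\epsilon)$-approximate solutions. For each instance, each $\epsilon$ and each $r\ge d$, the success probabilities of the fast and the Haar projection then differ by at most $2\delta$. Up to this change in the confidence level, the fast projection needs no additional rows. Three regimes illustrate the point.

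\paragraph{Constant oversampling.} Let $d+5\le r\le n$, and project with $\hat G_{[r]}$. Under any nonempty closed convex constraint,
\[
\norm{A\tilde x-b}\le\frac{4er}{r-d}\,\norm{Ax_{opt}-b}
\]
with probability at least $1-2^{-(r-d-1)}-e^{-r/2}-4\delta$. For $r=d+20$ this probability exceeds $0.9999-4\delta$.

By Corollary~\ref{cor:gauss}, it suffices to prove this for $G_{[r]}$. Let $G_0$ be its restriction to a $(d+1)$-dimensional subspace that contains $b$ and the range of $A$. Optimality of $\tilde x$ gives
\[
\norm{A\tilde x-b}\le\norm{G_0^+}\,\norm{G_{[r]}(Ax_{opt}-b)}.
\]
The first factor exceeds $2e\sqrt r/(r-d)$ with probability at most $2^{-(r-d-1)}$~\cite[Proposition 10.4]{HMT}. The second exceeds $2\sqrt r\norm{Ax_{opt}-b}$ with probability at most $e^{-r/2}$. This worst-case bound is crude. On any instance where the Gaussian projection does better, the fast one does better as well.

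\paragraph{No constraints.} Let $r\ge d$, and suppose that $b$ is outside the range of $A$. For a Gaussian projection, the ratio of the squared residual to its optimum has the law of $1+\norm{G_1^+z}^2$. Here $G_1\in\R^{r\times d}$ and $z\in\R^r$ are independent and standard Gaussian. This is the law of $1+\chi_d^2/\chi_{r-d+1}^2$, with independent chi-squared variables~\cite[Section 3.2]{Mui}. The ratio for $\hat G_{[r]}$ has this law up to $4\delta$, even when $r=d$.

\paragraph{Fewer rows than unknowns.} Suppose that $b=Ax_0$, where $x_0\ge0$ has at least one zero entry. Let $\mathcal K=\{Az:\ z_i\ge0\text{ whenever }(x_0)_i=0\}$. Then $x_0$ is the only solution of the projected NNLS problem exactly when $\mathcal K\cap\ker Q_{[r]}=\{0\}$. For a closed convex cone that is not a subspace, the Crofton formula~\cite[Section 5]{ALMT} states that
\[
\Pr(\mathcal K\cap\ker U_{[r]}\ne\{0\})=2\bigl(v_{r+1}(\mathcal K)+v_{r+3}(\mathcal K)+\cdots\bigr),
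\]
where the $v_j$ are the conic intrinsic volumes. By Corollary~\ref{cor:cones}(iii), this is the probability that uniqueness fails for the fast projection, up to $2\delta$. The estimate holds for every $r$, including values below $d$ and values inside the window of the phase transition.

\subsection{Running time analysis}\label{sec:time}

An $m\times m$ Haar matrix can be sampled as a product of Householder reflections and signs, and applied to a vector, in time $O(m^2)$~\cite{Ste}. A leaf of the recursion therefore costs $O(\ell m)$.

At an internal node, the signs, the permutation and the Hadamard transform cost $O(m\log m)$. The matrix $V$ costs $O(\ell^2)$, and $K$ costs $O(\ell m)$. Each of these terms is $O(\ell m)$, so each level of the recursion costs $O(\ell n)$. In total, sampling $Q$ and applying $Q$ or $Q^T$ takes time
\[
O(\ell n\log n)=O\bigl(n\log n\,\log^2(n/\delta)\bigr).
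\]
The algorithm applies $Q$ to $d+1$ vectors and then solves one $r\times d$ problem. This gives the running times in both theorems.

\section{Conclusions}

We constructed an orthogonal matrix that is applied in near-linear time and that, on any one convex program of the form~\eqref{eq:program}, gives the solution law of a Haar matrix up to an error $\delta$. The cost grows only polylogarithmically in $1/\delta$. For NNLS, the question of how many rows this fast projection needs is thereby reduced to the same question for the uniform projection.

Three questions remain open. Our proof does not give the joint law of the solutions for several right-hand sides that share one projection. It uses convexity both for the change of variables and for the sum of squares, so it does not cover the arbitrary constraints that the analysis in~\cite{BD} allows. Finally, we do not know whether a few rounds of the ordinary randomized Hadamard transform satisfy a comparable statement in a weaker metric.

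\end{document}
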